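# A sharp bound for the median-of-means product process with heavy tails, few buckets & pruned samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Split $n$ iid copies of $x\in\mathbb R^p$ into $K$ fixed buckets and delete the $m$ longest vectors. We ask how close most bucket Gram matrices are to $\Sigma=\mathbb E[xx^\top]$, uniformly over pairs of directions. This quantity drives the robust regression method of Oliveira, Rico and Thompson. Suppose $x$ is $L^q$–$L^2$ hypercontractive with constant $L$, where $2<q\le4$. With probability at least $1-e^{-3K}$, the deviation is at most of order
$$L^2\|\Sigma\|\Big(1+\frac rN\Big)\Big(\frac Nn\Big)^{1-2/q},\qquad N=K+m,\quad r=\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}.$$
Isotropic examples attain this order whenever $L\ge2$ and $L^2(N/n)^{1-2/q}$ is below a small constant. For $q=4$, they disprove the bound of order $L^2\sqrt{(p\log p+K)/n}$ stated by those authors. Taking $N\asymp p+K$ restores that bound, without the logarithm. With one bucket, our proof removes the logarithmic factor from Tikhomirov's bound for the sample covariance matrix for all $2<q\le4$, and makes it dimension-free. The main tool is a compression of the large projections of the sample by a staged perceptron.

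## 1 Introduction

Median-of-means (MOM) methods split a sample into buckets and trust what most buckets report. For estimating a mean vector, the number of buckets depends only on the confidence level and the number of outliers. Oliveira, Rico and Thompson [ORT] carry this tuning over to heavy-tailed corrupted regression. Their analysis rests on a uniform bound for the *product process*, that is, for the bucket averages of $\langle x,u\rangle\langle x,v\rangle$. This bound is the source of their sample size $p\log p$ and of their claim that the number of buckets need not depend on $p$.

We determine the worst-case order of this process. Write $N=K+m$ for the number of buckets plus the number of pruned points. Under $L^4$–$L^2$ hypercontractivity, with buckets fixed before pruning, our results read as follows for isotropic features.

a) *Sharp rate.* The deviation is $O(L^2(p+N)/\sqrt{nN})$, even if the number of outliers is a small multiple of $K$. This order is attained on clean data for all $L\ge2$ and $n\gtrsim L^4N$.

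b) *Few buckets cost a quadratic sample size.* In that range, small constant accuracy requires $n\gtrsim L^4p^2/N$. When $N\ll p$, a mixture of two Gaussians shows this for every rule that deletes $m$ points. Below this sample size, an idealized version of the descent step of [ORT] doubles the error at some points.

c) *Pruning replaces buckets and removes the logarithm.* Deleting the $p$ longest vectors gives the rate $L^2\sqrt{(p+K)/n}$ for every $K$.

d) *Sample covariance with four moments.* With probability at least $0.99$, the ordinary sample covariance matrix of clean data has error $O(\max_i\|x_i\|_2^2/n+L^2\sqrt{p/n})$.

### 1.1 Related work

For $K\gtrsim p$, VC arguments control the product process without logarithms [D]. Mendelson and Zhivotovskiy [MZ] combine MOM with truncation and matrix Bernstein inequalities, losing a logarithm of the effective rank. The appendix of [ORT] follows a similar route. Abdalla and Zhivotovskiy [AZ] and Oliveira and Rico [OR] obtain optimal covariance estimators under four moments by truncating or trimming separately in each direction. Those results do not control plain bucket averages, which retain the large projections.

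The one-bucket case has a long history, including [ALPT, V, MP]. For isotropic vectors with $2<q\le4$ moments, Tikhomirov [T] bounds the error of the sample covariance matrix by a multiple of
$$\frac1n\max_i\|x_i\|_2^2+L^2(p/n)^{1-2/q}\log^4(n/p),\qquad n\ge2p .$$
For $q>4$ he obtains the Bai–Yin term $\sqrt{p/n}$, and [AZ] gives a dimension-free version in that range. We know of no earlier proof that reaches $q=4$ without a logarithm.

Several ingredients are borrowed. The separation of large and moderate projections goes back to Bourgain; see [ALPT]. We treat the moderate ones by Gaussian smoothing and the PAC-Bayesian inequality, as in [CG, O, OR, AZ]. Proposition 1 below is a bucketed variant of a bound in [OR]. For the large ones, [T] already reduces entropy by sparsification, together with a graph coloring. We use instead the perceptron mistake bound [N] and sample compression [LW], a combination familiar in classification [GHW]. What is new is to run the perceptron through all scales in one pass, and to charge each point according to its norm. This avoids both a sum over scales and an entropy factor $\log(n/p)$.

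### 1.2 Framework

**Assumption 1** (Heavy tails). The vectors $x_1,\dots,x_n$ are iid copies of $x\in\mathbb R^p$, with $\Sigma:=\mathbb E[xx^\top]\neq0$. For some $q\in(2,4]$, some $L\ge1$ and all $v\in\mathbb R^p$,
$$(\mathbb E|\langle x,v\rangle|^q)^{1/q}\le L\,(\mathbb E\langle x,v\rangle^2)^{1/2}.$$

**Assumption 2** (Contamination & pruning). The buckets $B_1,\dots,B_K$ form a fixed partition of $[n]$ into sets of size $B=n/K$. The observed vectors $\tilde x_i$ differ from the $x_i$ for at most $o$ arbitrary indices. The set $\mathcal P$ indexes the $m\ge0$ observed vectors of largest norm, with ties broken arbitrarily.

The bucket Gram matrices are
$$\hat\Sigma_j:=\frac1B\sum_{i\in B_j\setminus\mathcal P}\tilde x_i\tilde x_i^\top .$$
For $\alpha\in(0,1/2]$, let $\mathsf Q_\alpha$ be the smallest $\varrho\ge0$ such that
$$\sup_{\|u\|_2=\|v\|_2=1}\#\{j\in[K]:|u^\top(\hat\Sigma_j-\Sigma)v|>\varrho\}\le\alpha K .$$
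Set
$$N:=K+m,\qquad r:=\frac{\operatorname{tr}\Sigma}{\|\Sigma\|},\qquad \Psi:=L^2\|\Sigma\|\Big(1+\frac rN\Big)\Big(\frac Nn\Big)^{1-2/q}.$$

**Theorem 1.1** (Upper bound). *Suppose Assumptions 1 and 2 hold with $o\le\alpha K/8$. With probability at least $1-e^{-3K}$,*
$$\mathsf Q_\alpha\le C\Psi,$$
*where $C$ depends only on $(q,\alpha)$.*

**Theorem 1.2** (Lower bound). *There are $c,C>0$, depending only on $\alpha$, with the following property. Let $q\in(2,4]$, $L\ge2$, $o=0$ and $L^2(N/n)^{1-2/q}\le c$. For every $p$, some symmetric $x$ with $\Sigma=I_p$ satisfies Assumption 1 and, with probability at least $1-e^{-3N}$,*
$$\mathsf Q_\alpha\ge c\Psi .$$
*If $p\ge CN$, one can take a mixture of two centered spherical Gaussians. In that case, on the same event, there is a unit vector $u$ such that, for every choice of the set $\mathcal P$ with $|\mathcal P|\le m$,*
$$u^\top\hat\Sigma_ju\ge1+c\Psi\quad\text{for more than }(1-\alpha)K\text{ buckets.}\tag{1}$$

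**Theorem 1.3** (Sample covariance). *Under Assumption 1, with probability at least $1-1/(100r)$,*
$$\Big\|\frac1n\sum_{i=1}^nx_ix_i^\top-\Sigma\Big\|\le C_q\Big[\frac1n\max_{i\in[n]}\|x_i\|_2^2+L^2\|\Sigma\|\Big(\frac rn\Big)^{1-2/q}\Big].$$

**Remark 1.** Proposition 1(i) and Corollary 1 of [ORT] concern $q=4$ and $m=0$. Take $L=2$, $K$ a large constant and $n\asymp p^{3/2}$. Their bound tends to zero, while the deviation in (1) grows like $p^{1/4}$. Both statements are therefore false. Their proof shows that most *points* have norm $O(\sqrt p)$, and then uses that most *buckets* contain only such points.

**Remark 2.** The algorithm of [ORT] prunes by residuals as well as norms, and forms its buckets afterwards. We analyze the scheme of Assumption 2. This difference plays no role in Remark 1. We do not claim that the regression rate announced in [ORT] is unattainable.

## 2 Notation

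We write $\|v\|_\Sigma^2:=v^\top\Sigma v$, and $\vee,\wedge$ for maximum and minimum. Three standard inequalities will be used.

- **(F1)** If $Z$ is binomial with mean at most $\mu$, then $\mathbb P(Z\ge y)\le(e\mu/y)^y$ for $y>0$. Also, $\mathbb P(Z\notin[\mathbb EZ/2,2\mathbb EZ])\le2e^{-\mathbb EZ/8}$.
- **(F2)** For independent $W_i\ge0$ and $y>0$, $\mathbb P(\sum_i(W_i-\mathbb EW_i)\le-y)\le\exp(-y^2/(2\sum_i\mathbb EW_i^2))$ [M].
- **(F3)** For $\nu\le p$ and $y>0$, a $\nu\times p$ standard Gaussian matrix has smallest singular value at least $\sqrt p-\sqrt\nu-y$ with probability at least $1-e^{-y^2/2}$ [DS].

## 3 Concentration bounds

> **Set-up 1.** In Sections 3–6 and the Appendix, Assumption 1 holds and we rescale so that $\|\Sigma\|=1$. We fix $a\ge1$, and constants $C$ depend only on $(q,a)$. For an integer $k\ge r$, put
> $$M:=L^2(n/k)^{2/q},\qquad\Lambda:=kM.$$

Minkowski's inequality in $L^{q/2}$ gives $\mathbb E\|x\|_2^q\le L^qr^{q/2}$. Since $nL^q=kM^{q/2}$,
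$$n\,\mathbb E|\langle x,v\rangle|^q\le kM^{q/2}\|v\|_\Sigma^q,\qquad n\,\mathbb E\|x\|_2^q\le k\Lambda^{q/2}.\tag{2}$$

The next bound handles the moderate projections. Its proof is in the Appendix.

**Proposition 1** (Truncated Quadratic Process). *Let $k\ge r\vee K$. There is an integer $C_0=C_0(a)$ such that, with probability at least $1-e^{-ak}$, every unit vector $u$ satisfies*
$$\#\{i:\langle x_i,u\rangle^2>M\}\le C_0k,\tag{3}$$
$$\sum_{j=1}^K\Big|\sum_{i\in B_j}\big[(\langle x_i,u\rangle^2\wedge M)-\|u\|_\Sigma^2\big]\Big|\le C_0\Lambda.\tag{4}$$

## 4 Compression & probabilistic arguments

We show that a direction with a short description in terms of the sample has few large projections.

**Definition 4.1** (Codes). Let $\gamma:=(q-2)/32\le1/16$. The *cost* of index $i$ is
$$\omega_i:=1\vee\frac{\Lambda}{\|x_i\|_2^2}\in[1,\infty],$$
and $\omega(T):=\sum_{i\in T}\omega_i$. For $\ell\in[k]$, an *$\ell$-code* is a pair $(T,w)$, with $T\subset[n]$ and $w\in\mathbb Z^T$, such that
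$$\omega(T)\le\gamma\ell,\qquad\|w\|_1\le4k,\qquad\sum_{i\in T}\frac{w_ix_i}{\|x_i\|_2^2}\ne0 .$$
Its *direction* $v_{T,w}$ is the last vector, normalized to unit length.

Short vectors are numerous but costly. For this reason, $n$ will not appear in the count of codes. Let $D:=2e^{2a+7}$ and define thresholds $\tau_\ell$ by
$$\tau_\ell^q:=DM^{q/2}(k/\ell)^{1+8\gamma}.$$
Since $2(1+8\gamma)/q=(q+2)/(2q)<1$,
$$\sum_{\ell=1}^k\tau_\ell^2\le C\Lambda.\tag{5}$$

**Lemma 4.2** (Coded directions). *Let $t\ge1$ be an integer. There is an event $\mathcal E_t$, of probability at least $1-e^{-at}/k$, on which every $\ell$-code with $t\le\ell\le k$ satisfies*
$$\#\{i\notin T:|\langle x_i,v_{T,w}\rangle|\ge\tau_\ell\}<\ell/2.\tag{6}$$

*Proof.* Fix $\ell$, and put $s:=\gamma\ell$ and $\beta:=s/k\le1/16$. Costs are at least one, so every code has $1\le|T|\le s$. We may therefore assume $s\ge1$.

**STEP 1: counting.** For $\omega\ge1$ we have $\beta^\omega\le\beta e^{1-\omega}\le2\beta\omega^{-2}\le2\beta\omega^{-q/2}$. Hence (2) gives
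$$n\,\mathbb E\beta^{\omega_1}\le2\beta\,n\,\mathbb E\|x\|_2^q/\Lambda^{q/2}\le2s .$$
It follows that
$$\mathbb E\,\#\{T:\omega(T)\le s\}\le\beta^{-s}\,\mathbb E\sum_{T\subset[n]}\beta^{\omega(T)}=\beta^{-s}(1+\mathbb E\beta^{\omega_1})^n\le(e^2/\beta)^s .$$
For $|T|\le s$, the number of $w\in\mathbb Z^T$ with $\|w\|_1\le4k$ is at most
$$e^{4k\beta}\Big(\sum_{j\in\mathbb Z}e^{-\beta|j|}\Big)^{|T|}\le(3e^4/\beta)^s .$$
We have $3e^6<35^2$ and $(35/\gamma)^{2\gamma}\le e$. So the expected number of $\ell$-codes is at most
$$(35/\beta)^{2s}\le e^\ell(k/\ell)^{2s}.$$

**STEP 2: one code.** Fix a deterministic pair $(T,w)$. Whether it is a code, and its direction, depend only on $(x_i)_{i\in T}$. Condition on these vectors. By (2) and Markov's inequality, the count in (6) is binomial with mean at most
$$kM^{q/2}/\tau_\ell^q=(\ell/D)(\ell/k)^{8\gamma}.$$
By (F1), (6) fails with conditional probability at most
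$$(2e/D)^{\ell/2}(\ell/k)^{4s}=e^{-(a+3)\ell}(\ell/k)^{4s}.$$

**STEP 3: union bound.** Summing over pairs, some $\ell$-code violates (6) with probability at most
$$e^{-(a+2)\ell}(\ell/k)^{2s}\le e^{-a\ell}\,\ell e^{-2\ell}/k .$$
The sum over $\ell\ge t$ is at most $e^{-at}/k$. ∎

## 5 Staged perceptron & deterministic arguments

> In this section the sample is fixed and belongs to $\mathcal E_t$.

**Proposition 2** (Large projections). *Let $S\subset[n]$ with $|S|\le k$, and let $u$ be a unit vector. List the numbers $\langle x_i,u\rangle$, $i\in S$, as $z_1,z_2,\dots$ with $|z_1|\ge|z_2|\ge\cdots$. Then*
$$\sum_{\ell\ge t}z_\ell^2\le C\Big(\Lambda+\max_{i\in S}\|x_i\|_2^2\Big).$$

*Proof.* Relabel the sample so that $z_i=\langle x_i,u\rangle$. Put
$$\Lambda':=\Lambda\vee\max_{i\in S}\|x_i\|_2^2,\qquad\delta:=\sqrt{\Lambda'/k}.$$
The terms with $|z_i|<\delta$ contribute at most $\Lambda'$. Let $1,\dots,k_0$ be the other indices of $S$. For $i\le k_0$, round $z_i$ toward zero to a multiple $y_i$ of $\delta$. Then
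$$|y_i|\ge\delta,\qquad|y_i|\ge|z_i|/2,\qquad y_iz_i\ge y_i^2 .$$
Run the following procedure, which serves only the analysis.

> **Algorithm 1** (Staged perceptron). Start from $\theta=0$. For $\ell=1,\dots,k_0$:
>
> 1. While some $i\le\ell$ has $y_i\langle x_i,\theta\rangle<y_i^2/2$, update $\theta\leftarrow\theta+y_ix_i/(2\|x_i\|_2^2)$.
> 2. Record the current vector $\theta_\ell$ and the set $T_\ell\subset[\ell]$ of all indices used so far.

**STEP 1: one budget for all stages.** An update at $i$ changes $\|\theta-u\|_2^2$ by
$$\frac{y_i\langle x_i,\theta\rangle-y_iz_i+y_i^2/4}{\|x_i\|_2^2}\le-\frac{y_i^2}{4\|x_i\|_2^2}.$$
The initial value is $1$. So the procedure terminates, and $\|\theta_\ell\|_2\le2$ for all $\ell$. Since $\omega_i\le\Lambda'/\|x_i\|_2^2$ on $S$,
$$\sum_{\text{updates}}\omega_iy_i^2\le4\Lambda'.\tag{7}$$

**STEP 2: cheap stages.** Call $\ell$ *cheap* if $\omega(T_\ell)\le\gamma\ell$, and *expensive* otherwise. We can write
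$$\theta_\ell=\frac\delta2\sum_{i\in T_\ell}\frac{w_ix_i}{\|x_i\|_2^2}$$
with integers $w_i$. By (7),
$$\|w\|_1\le\sum_{\text{updates}}|y_i|/\delta\le\sum_{\text{updates}}y_i^2/\delta^2\le4k .$$
The stopping rule gives $|\langle x_i,\theta_\ell\rangle|\ge|y_i|/2\ge|z_\ell|/4$ for all $i\le\ell$. In particular, $\theta_\ell\neq0$.

If $\ell$ is cheap, then $(T_\ell,w)$ is an $\ell$-code. Moreover, at least $\ell/2$ indices outside $T_\ell$ satisfy $|\langle x_i,v_{T_\ell,w}\rangle|\ge|z_\ell|/8$. For $\ell\ge t$, (6) forces $|z_\ell|<8\tau_\ell$. By (5),
$$\sum_{\ell\ge t,\ \ell\text{ cheap}}z_\ell^2\le C\Lambda .$$

**STEP 3: expensive stages.** Let $T:=T_{k_0}$ and fix $j\le k_0$. Every expensive $\ell\le j$ satisfies $\gamma\ell<\omega(T_\ell)\le\omega(T\cap[j])$. So there are at most $\omega(T\cap[j])/\gamma$ expensive indices in $[j]$.

Write $z_\ell^2=\sum_{j=\ell}^{k_0}d_j$, where $d_j\ge0$ by the ordering. Then
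$$\sum_{\ell\text{ expensive}}z_\ell^2\le\frac1\gamma\sum_{j}d_j\,\omega(T\cap[j])=\frac1\gamma\sum_{i\in T}\omega_iz_i^2\le\frac{16\Lambda'}\gamma,$$
by (7) and $z_i^2\le4y_i^2$. Adding the small, cheap and expensive terms proves the claim. ∎

## 6 Master bound

*Proof of Theorem 1.1.* Take
$$k:=\lceil r\rceil+N,\qquad t:=\lceil\alpha K/8\rceil,\qquad a:=40/\alpha,\qquad R^q:=\frac{e^{a+1}nL^qr^{q/2}}{m+t}.$$
We work on the intersection of three events:

- the event of Proposition 1;
- the event $\mathcal E_t$ with $C_0k$ in place of $k$, which changes $\Lambda$ by a constant factor;
- the event that fewer than $m+t$ of the $x_i$ have norm above $R$.

By Markov's inequality and (F1), the last event fails with probability at most $e^{-a(m+t)}$. The total failure probability is at most $3e^{-5K}\le e^{-3K}$.

**STEP 1: pruning.** Call $i$ *bad* if $\tilde x_i\ne x_i$ or $\|x_i\|_2>R$. There are at most $m+o+t-1$ bad indices. We claim that at most $o+t-1$ of them lie outside $\mathcal P$.

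This is clear if all surviving bad indices are corrupted. Otherwise some surviving observed vector has norm above $R$. Then so do all $m$ pruned vectors. Their indices are thus bad, and the claim follows.

**STEP 2: one direction.** Fix a unit vector $u$ and put $z_i:=\langle x_i,u\rangle$. Let $S$ be the set of indices that are not bad and have $z_i^2>M$. By (3), $|S|\le C_0k$. Let $J_u$ be the set of buckets containing either a surviving bad index or one of the $t-1$ indices of $S$ with largest $|z_i|$. For $j\notin J_u$,
$$\Big|B\,u^\top\hat\Sigma_ju-\sum_{i\in B_j}(z_i^2\wedge M)\Big|\le M|\mathcal P\cap B_j|+\sum_{i\in S\cap B_j}z_i^2 .$$
Sum over these buckets, and use $mM\le\Lambda$, Proposition 2 and (4). This gives
$$\frac1K\sum_{j\notin J_u}|u^\top(\hat\Sigma_j-\Sigma)u|\le C\,\frac{\Lambda+R^2}n\le C\Psi.\tag{8}$$
For the last inequality, note that $\Lambda/n=L^2(k/n)^{1-2/q}\le2\Psi$. Also, $m+t\ge\alpha N/8$ gives $R^2/n\le CL^2(r/N)(N/n)^{1-2/q}$.

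**STEP 3: two directions.** Given unit vectors $u,v$, apply (8) to the normalizations of $u+v$ and $u-v$, omitting a zero vector. Together they exclude at most $o+3(t-1)\le\alpha K/2$ buckets. By polarization, the sum of $|u^\top(\hat\Sigma_j-\Sigma)v|$ over the other buckets is at most $CK\Psi$. At most $\alpha K/2$ of its terms exceed $2C\Psi/\alpha$. ∎

*Proof of Theorem 1.3.* Take $K=t=1$, $m=o=0$, $k=\lceil r\rceil$ and $a=6$. Use only the first two events above. They fail with total probability at most $e^{-6k}+e^{-6}/k\le1/(100r)$. Repeat Step 2 with no bad indices and $S=\{i:z_i^2>M\}$. Then $J_u$ is empty, and the first inequality in (8) holds with $\max_i\|x_i\|_2^2$ in place of $R^2$. Take the supremum over $u$. ∎

## 7 Hard designs & the descent step

### 7.1 Proof of Theorem 1.2

> **Set-up 2.** Let $\pi$ be a constant multiple of $N/n$, chosen below. Put
> $$H:=\frac{L^2}4\pi^{-2/q},\qquad h:=\frac{1-\pi H}{1-\pi}.$$
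> Let $x=\zeta g$, where $g$ is standard Gaussian or uniform on $\{\pm1\}^p$. Independently, $\zeta=\sqrt H$ with probability $\pi$ (a *heavy* point), and $\zeta=\sqrt h$ otherwise (a *light* point).

For $c$ small, the hypothesis gives $\pi H\le1/2$. Since $L\ge2$ and $q\le4$, it follows that
$$\pi\le\tfrac14,\qquad H\ge\pi^{-1/2}\ge2,\qquad1-\pi H\le h\le1-\pi H/2.\tag{9}$$
The vector $x$ is symmetric and isotropic. Assumption 1 holds because, for unit $v$,
$$\|\langle x,v\rangle\|_{L^q}^2\le\sqrt3\,\|\zeta^2\|_{L^{q/2}}\le\sqrt3\,(1+L^2/4)\le L^2 .$$
Let $A:=64/\alpha$. We consider two cases.

**Case 1: $p\ge512AN$.** Take $g$ Gaussian and $\pi:=AN/n$. We find one direction on which all heavy points have a large projection.

Let $U$ range over the unions of at least $\alpha K$ buckets, so that $\pi|U|\ge64N$. By (F1), except with probability $2\cdot2^Ke^{-8N}$, each such $U$ contains between $\pi|U|/2$ and $2\pi|U|$ heavy points. In particular, the total number $\nu$ of heavy points is at most $2\pi n\le p/256$. Condition on the $\zeta_i$, and suppose this event holds.

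*Heavy points.* Let $G$ be the $\nu\times p$ matrix whose rows are their vectors $g_i$. By (F3), its smallest singular value is at least $\sqrt p/2$, except with probability $e^{-p/32}$. Let $u$ be the normalization of $G^\top(GG^\top)^{-1}\mathbf 1$, a vector of norm at most $2\sqrt{\nu/p}$. Every heavy point then satisfies
$$\langle x_i,u\rangle^2\ge\frac{Hp}{4\nu}\ge\frac{Hp}{8\pi n}.$$
After any $m$ deletions, at least $\pi|U|/4$ heavy points remain in $U$. They contribute at least $|U|Hp/(32n)$ to $\sum_{i\in U\setminus\mathcal P}\langle x_i,u\rangle^2$.

*Light points.* Given $G$, their projections $\langle g_i,u\rangle$ are iid standard normal. The variables $W_i:=\langle g_i,u\rangle^2\wedge\pi^{-1/2}$ satisfy $\mathbb EW_i\ge1-3\sqrt\pi$ and $\mathbb EW_i^2\le3$. Apply (F2) with $y=\sqrt\pi|U|$. Except with probability $2^Ke^{-8N}$, every $U$ satisfies
$$\sum_{i\in U\text{ light}}W_i\ge|U|(1-2\pi-4\sqrt\pi).$$
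Any $m$ deletions reduce this sum by at most $m/\sqrt\pi\le\sqrt\pi|U|$. By (9), the surviving light points contribute at least
$$|U|(h-6\sqrt\pi)\ge|U|(1-7\pi H).$$

*Conclusion.* Since $p\ge512\pi n$, we have $7\pi H\le Hp/(64n)$. Hence, for every $U$ and every $\mathcal P$ with $|\mathcal P|\le m$,
$$\frac1{|U|}\sum_{i\in U\setminus\mathcal P}\langle x_i,u\rangle^2\ge1+\frac{Hp}{64n}.$$
So fewer than $\alpha K$ buckets have $u^\top\hat\Sigma_ju<1+Hp/(64n)$, as otherwise their union would violate this inequality. Finally,
$$\frac{Hp}{64n}\ge\frac{L^2}{256A}\cdot\frac pN\Big(\frac Nn\Big)^{1-2/q}\ge\frac{\Psi}{512A}.$$
The total failure probability is at most $3\cdot2^Ke^{-8N}+e^{-p/32}\le e^{-3N}$. This proves (1).

**Case 2: $p<512AN$.** Take $g$ uniform on $\{\pm1\}^p$ and $\pi:=\alpha e^{-1-3/\alpha}N/n$. By (F1), with probability at least $1-e^{-3N}$ there are fewer than $\alpha N\le m+\alpha K$ heavy points. They are the longest vectors, so fewer than $\alpha K$ survive pruning. Every bucket without a surviving heavy point has
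$$e_1^\top\hat\Sigma_je_1\le h\le1-\pi H/2 .$$
Since $p/N<512A$, we have $\pi H/2=L^2\pi^{1-2/q}/8\ge c\Psi$.

In both cases, more than $(1-\alpha)K\ge\alpha K$ buckets deviate by at least $c\Psi$ along one direction. Thus $\mathsf Q_\alpha\ge c\Psi$. ∎

### 7.2 The sample size of the descent step

We isolate the step on which [ORT] is built. Let $q=4$, and let $\Sigma$ be invertible with condition number $\kappa$. Suppose there are no outliers and the labels are exactly $\langle x_i,b^*\rangle$. The $j$th bucket average of residual times feature at $b$ is then $\hat\Sigma_j(b^*-b)$.

The one-sided benchmark problem of [ORT] maximizes, over unit vectors $v$, an order statistic of the numbers $v^\top\hat\Sigma_j(b^*-b)$. We use the $\lceil3K/4\rceil$-th largest. Let $\vartheta$ be the optimal margin and $\hat v$ any maximizer. For a step size $\eta\in(0,1]$, put
$$b^+:=b+\eta\,\vartheta\,\Sigma\hat v/\|\Sigma\|^2 .$$
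This idealizes their update, which approximates both $(\vartheta,\hat v)$ and $\Sigma\hat v$.

**Corollary 1** (Contraction & overshooting). *In this setting, for absolute constants $c,C>0$:*

(i) *If $n\ge CL^4\kappa^2(r+N)^2/N$, then with probability at least $1-e^{-3K}$, every $b$ satisfies*
$$\|b^+-b^*\|_2^2\le\Big(1-\frac\eta{2\kappa^2}\Big)\|b-b^*\|_2^2 .$$

(ii) *Suppose $L\ge2$ and $CL^4N\le n\le c\eta^2L^4p^2/N$. For some isotropic design satisfying Assumption 1, with probability at least $1-e^{-3N}$ there is a sample-dependent ray from $b^*$ on which*
$$\|b^+-b^*\|_2\ge2\|b-b^*\|_2 .$$

*Proof.* (i) Put $\Delta:=b^*-b$. Theorem 1.1 gives $\mathsf Q_{1/4}\le\|\Sigma\|/(10\kappa)$. So, for every unit $v$, the order statistic lies within $\|\Sigma\Delta\|_2/10$ of $\langle v,\Sigma\Delta\rangle$. Hence $\vartheta\ge0.9\|\Sigma\Delta\|_2$ and $\langle\hat v,\Sigma\Delta\rangle\ge8\vartheta/9$. Expanding the square,
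$$\|b^+-b^*\|_2^2\le\|\Delta\|_2^2-\Big(\frac{16}9\eta-\eta^2\Big)\frac{\vartheta^2}{\|\Sigma\|^2}\le\Big(1-\frac\eta{2\kappa^2}\Big)\|\Delta\|_2^2 .$$

(ii) For suitable constants, the two bounds on $n$ imply all hypotheses of Theorem 1.2 with $\alpha=1/4$, including the lower bound on $p/N$. They also make the right side of (1) at least $3/\eta$. At $b=b^*-\lambda u$ with $\lambda>0$, the choice $v=u$ shows that $\vartheta\ge3\lambda/\eta$. The step has length at least $3\lambda$, so the new error is at least $2\lambda$. ∎

## 8 Appendix

### 8.1 Proof of Proposition 1

Let $\Gamma_u$ denote integration over $\theta\sim\mathcal N(u,I_p/k)$. Define
$$f_\theta(x):=\frac{\langle x,\theta\rangle^2}M\wedge1,\qquad\psi_\theta(x):=1-\cos\frac{\langle x,\theta\rangle}{\sqrt M}.$$
Then $0\le\psi_\theta\le2f_\theta$ and $|f_\theta-2\psi_\theta|\le3f_\theta^2$. By symmetry of the Gaussian perturbation, $f_u^2\le2\Gamma_uf_\theta^2$.

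For $\|u\|_2\le1$, we have $\Gamma_u\|\theta\|_\Sigma^4\le3(1+r/k)^2\le12$. Since $f_\theta^2\le f_\theta^{q/2}$, (2) gives
$$n\,\Gamma_u\mathbb Ef_\theta^2\le12k.\tag{10}$$

**STEP 1: smoothed processes.** Let $\phi_\theta$ be $\psi_\theta$ or $f_\theta^2$, and fix signs $s_1,\dots,s_n$. Put
$$Z_\theta:=\sum_is_i\big(\phi_\theta(x_i)-\mathbb E\phi_\theta\big)-2n\,\mathbb E\phi_\theta^2 .$$
Since $e^y\le1+y+2y^2$ for $|y|\le2$, we have $\mathbb Ee^{Z_\theta}\le1$. By Markov's inequality, $\Gamma_0e^{Z_\theta}\le e^{(a+2)k}$ except with probability $e^{-(a+2)k}$.

The Donsker–Varadhan inequality gives, for all $u$,
$$\Gamma_uZ_\theta\le k\|u\|_2^2/2+\log\Gamma_0e^{Z_\theta}.$$
Using $\phi_\theta\le2f_\theta$ and (10), we obtain
$$\sup_{\|u\|_2\le1}\sum_is_i\,\Gamma_u\big(\phi_\theta(x_i)-\mathbb E\phi_\theta\big)\le(a+99)k.\tag{11}$$
Apply this to $f_\theta^2$ with all signs positive, and to $\psi_\theta$ with the $2^K$ sign patterns that are constant on buckets. Since $2^K+1\le e^{2k}$, all these bounds hold with probability at least $1-e^{-ak}$.

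The bound for $f_\theta^2$, together with (10), gives
$$\sup_{\|u\|_2\le1}\sum_i\Gamma_uf_\theta^2(x_i)\le(a+111)k.\tag{12}$$
This proves (3), because $f_u^2\le2\Gamma_uf_\theta^2$.

**STEP 2: removing the smoothing.** The addition formula for the cosine gives
$$1-\Gamma_u\psi_\theta=(1-\psi_u)(1-\Gamma_0\psi_\theta).$$
Therefore $f_u=2\Gamma_u\psi_\theta-2\Gamma_0\psi_\theta+E_u$, where
$$|E_u|=|f_u-2\psi_u+2\psi_u\Gamma_0\psi_\theta|\le3f_u^2+\psi_u^2+(\Gamma_0\psi_\theta)^2\le14\,\Gamma_uf_\theta^2+4\,\Gamma_0f_\theta^2 .$$
The two smoothed terms are controlled by (11), maximized over the bucket signs. The remainder is controlled by (12), and its expectation by (10). Thus, for every unit $u$,
$$\sum_{j=1}^K\Big|\sum_{i\in B_j}\big(f_u(x_i)-\mathbb Ef_u\big)\Big|\le C(a)\,k.\tag{13}$$

**STEP 3: bias.** By (2),
$$0\le n\big(\|u\|_\Sigma^2-M\,\mathbb Ef_u\big)\le nM^{1-q/2}\,\mathbb E|\langle x,u\rangle|^q\le\Lambda .$$
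Multiplying (13) by $M$ and adding this bias proves (4). ∎

## References

[ALPT] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, 2010.

[AZ] P. Abdalla, N. Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. *J. Eur. Math. Soc.*; preprint, 2022.

[CG] O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.

[D] J. Depersin. Robust subgaussian estimation with VC-dimension. *Ann. Inst. H. Poincaré Probab. Statist.*, 2024.

[DS] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

[GHW] T. Graepel, R. Herbrich, R. Williamson. From margin to sparsity. *NIPS*, 2000.

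[LW] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[M] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 2003.

[MP] S. Mendelson, G. Paouris. On the singular values of random matrices. *J. Eur. Math. Soc.*, 2014.

[MZ] S. Mendelson, N. Zhivotovskiy. Robust covariance estimation under $L_4$–$L_2$ norm equivalence. *Ann. Statist.*, 2020.

[N] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[O] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 2016.

[OR] R. I. Oliveira, Z. F. Rico. Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. *Ann. Statist.*, 2024.

[ORT] R. I. Oliveira, Z. F. Rico, P. Thompson. A spectral least-squares-type method for heavy-tailed corrupted regression with unknown covariance & heterogeneous noise. arXiv preprint, September 2022.

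[T] K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*, 2018.

[V] R. Vershynin. How close is the sample covariance matrix to the actual covariance matrix? *J. Theoret. Probab.*, 2012.
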